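\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{Optimal splitting of shared items and maximin fair allocations for subadditive valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider agents with monotone subadditive valuations who hold tentative bundles $A_1,\dots,A_n$ of indivisible items, with no item in more than $d$ bundles. We prove that the bundles can be made disjoint so that every agent $i$ keeps a value of at least $\frac{1}{d}v_i(A_i)-\frac{d-1}{d}\max_{e\in A_i}v_i(e)$. The bound is tight for every $d$, and a deterministic algorithm attains it in polynomial time using only value queries. Feige [2025] proved this bound when $d$ is a power of two. His proof is non-constructive, and no polynomial time algorithm was known even for $d=2$.

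This conversion is the last step in the recent proofs that subadditive agents of equal entitlements can all receive a constant fraction of their maximin share (MMS). As an application, we compute a $\frac{1}{19}$-MMS allocation with demand queries in expected polynomial time, where the previous ratio was $\frac{1}{271}$. If the MMS partitions are part of the input, we obtain a ratio of $\frac19$ with value queries alone.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many procedures for dividing indivisible goods work in two phases. The first phase promises each agent a valuable bundle, and allows the bundles to overlap. The second phase decides who gets each item that was promised more than once. In fair division, the second phase has to treat every agent well, and a guarantee that holds on average does not suffice. In this paper we determine how much value every agent can keep, and show how to find such an outcome efficiently.

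There is a set $\M$ of $m$ items, and there are $n$ agents. Agent $i$ has a valuation $v_i:2^{\M}\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. We use two properties of valuations.
\begin{itemize}
\item \textbf{Monotonicity}. If $S\subseteq T$, then $v_i(S)\le v_i(T)$.
\item \textbf{Subadditivity}. For all $S$ and $T$, $v_i(S\cup T)\le v_i(S)+v_i(T)$.
\end{itemize}
Bundles $A_1,\dots,A_n\subseteq\M$ form a \textit{$d$-multi-allocation} if no item lies in more than $d$ of them. For $d=1$ they form an \textit{allocation}. A \textit{value query} returns $v_i(S)$ for a given set $S$. A \textit{demand query} specifies item prices $p$, and returns a set that maximizes $v_i(S)-p(S)$, together with its value. Running times are polynomial in $n$, $m$ and the encoding length of the numbers involved, all of which are rational.

Feige and Huang~\cite{FH25} turn a $d$-multi-allocation into an allocation by \textit{uniform contention resolution}, in which each item goes to a random agent among those who hold it. They prove a concentration lemma for subadditive functions, which shows that an agent keeps a $\frac{8}{23d}$ fraction of her value with probability at least $\frac12$, provided that no single item is worth more than this fraction.

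One would like to replace $\frac{8}{23d}$ by $\frac1d$, and to have all agents succeed together. Better concentration bounds cannot achieve this. Even with arbitrarily small items, uniform contention resolution may leave some agent with only a $\frac1{d+1}$ fraction, with probability close to one (Section~\ref{sec:tight}). Feige~\cite{Fei25} showed by a different argument that every agent can keep a $\frac1d$ fraction, up to less than one item, if $d$ is a power of two. For other values of $d$, rounding up to a power of two loses a further factor of up to nearly two. The argument is non-constructive, and Neogi, Pashkovich and Swamy~\cite{NPS26} and Feige and Fine~\cite{FF26} both point out that no polynomial time implementation of it is known.

Our main result removes both limitations.

\begin{theorem}\label{thm:main}
Suppose that the valuations are monotone and subadditive. Let $A_1,\dots,A_n$ be bundles, and let $d_1,\dots,d_n\in\{1,\dots,n\}$ be such that each item of $A_i$ lies in at most $d_i$ of the bundles. Let $\delta_i=\max_{e\in A_i}v_i(e)$, with $\delta_i=0$ if $A_i$ is empty. Then there are pairwise disjoint sets $B_i\subseteq A_i$ such that for every agent $i$,
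\[
v_i(B_i)\ \ge\ \frac{v_i(A_i)-(d_i-1)\delta_i}{d_i}.
\]
A deterministic polynomial time algorithm finds them with $O(dnm)$ value queries, where $d=\max_i d_i$.
\end{theorem}

For every $d$, the bound is tight already for identical additive valuations. The theorem follows from a statement that does not need subadditivity. Fix a threshold $\tau_i$ for each agent $i$. A set $S$ is \textit{acceptable} to her if $v_i(S)\ge\tau_i$. It is \textit{meager} for her if it is unacceptable, or becomes unacceptable when some single item is deleted from it.

\begin{proposition}\label{prop:monotone}
Suppose only that the valuations are monotone. Let $A_i$ and $d_i$ be as in Theorem~\ref{thm:main}, and let the thresholds be arbitrary. In polynomial time and with $O(dnm)$ value queries, one can find pairwise disjoint sets $B_i\subseteq A_i$ such that for every agent $i$, either $B_i$ is acceptable, or $A_i\setminus B_i$ is a union of $d_i-1$ meager sets.
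\end{proposition}

The algorithm works in rounds. In each round it tries to satisfy all remaining agents, by letting unsatisfied agents take items from the others, one item at a time. If the attempt fails, it exposes a group of agents who together hold all the items that they claim, although each of them holds only a meager set. The agents outside the group are satisfied and leave. Each agent in the group then \textit{gives up} the set that she holds. This costs her little, and it removes one claim from every item that the group still wants. After $d-1$ rounds no contention is left.

We apply the theorem to agents of equal entitlements. The \textit{maximin share} of agent $i$~\cite{Bud11} is
\[
MMS_i=\max_{(P_1,\dots,P_n)}\ \min_{j}\ v_i(P_j),
\]
where the maximum is over partitions of $\M$ into $n$ bundles. A partition that attains it is an \textit{MMS partition}. A \textit{$z$-fractional partition} for agent $i$ is a distribution over bundles of value at least $z$, under which each item appears with probability at most $\frac1n$. The largest $z$ for which one exists is her \textit{anyprice share} $APS_i$~\cite{BEF24}. The uniform distribution over the parts of an MMS partition shows that $APS_i\ge MMS_i$. An allocation is \textit{$\rho$-MMS} if every agent $i$ receives value at least $\rho\cdot MMS_i$.

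For subadditive valuations, Neogi, Pashkovich and Swamy~\cite{NPS26} proved that $\frac19$-MMS allocations exist, and Feige and Fine~\cite{FF26} proved that $\frac18$-MMS allocations exist. Both proofs end with Feige's conversion. The algorithm of~\cite{NPS26} replaces the conversion by random sampling and a concentration bound, and achieves a ratio of $\frac1{271}$ with demand queries. Theorem~\ref{thm:main} lets us close most of this gap.

\begin{theorem}\label{thm:mms}
For agents with equal entitlements and monotone subadditive valuations, each of the following tasks has a randomized algorithm that is always correct and runs in expected polynomial time.
\begin{enumerate}
\item Given a number $z_i$ and an explicitly listed $z_i$-fractional partition for each agent $i$ (for example, her MMS partition), use value queries to find an allocation in which each agent $i$ receives value at least $\frac{z_i}{9}$.
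\item Given no partitions, use demand and value queries to find an allocation in which each agent $i$ receives value at least $\frac1{19}APS_i\ge\frac1{19}MMS_i$.
\end{enumerate}
\end{theorem}

\subsection{Related work}

Ghodsi et al.~\cite{GHS22} showed that subadditive agents cannot be guaranteed more than half of their MMS, and that a ratio of $\Omega(1/\log m)$ is possible. Ratios that depend only on $n$ began with the $\Omega(1/(\log n\log\log n))$ bound of Seddighin and Seddighin~\cite{SS24}. It was followed by $\frac1{14\log n}$~\cite{FH25}, $\Omega(1/(\log\log n)^2)$~\cite{SS25}, $\Omega(1/\log\log n)$~\cite{Fei25}, $\Omega(1/\log^*n)$~\cite{LS26}, and the constants of~\cite{NPS26,FF26}. The first phase of our algorithm for Theorem~\ref{thm:mms} is the construction of~\cite{NPS26,FF26}, which builds on the rounding of Feige~\cite{Fei09} and the mirroring bids of MacRury et al.~\cite{MNP26}. What we add to that phase is an implementation with value queries.

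Two special cases of Theorem~\ref{thm:main} are classical. For additive valuations, the rounding of Lenstra, Shmoys and Tardos~\cite{LST90} gives each agent a $\frac1d$ fraction up to one item. If every agent claims all the items, so that $d=n$, the bound holds for any complete allocation that is envy-free up to one item, and the algorithm of Lipton et al.~\cite{LMMS04} finds one. Envy-freeness does not help when $n$ is much larger than $d$, since the items of one agent may then be spread among many others.

Discrepancy theory for non-additive functions~\cite{DF25,HMMS25} asks for partitions whose parts have nearly equal values for all agents. The general bounds in these works use topological arguments, and their error grows with the number of agents. Our requirement is one-sided, and the proof is elementary. The levels and the gap argument in Section~\ref{sec:layer} are adapted from the push--relabel method of Goldberg and Tarjan~\cite{GT88}.

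\section{The splitting procedure}\label{sec:procedure}

Fix monotone valuations and thresholds $\tau_i$. During the procedure some agents are \textit{active}, and each active agent $i$ \textit{claims} a set $C_i\subseteq A_i$. Each round uses the following lemma, whose proof appears in Section~\ref{sec:layer}.

\begin{lemma}[Layer lemma]\label{lem:layer}
Suppose that $k\ge1$ agents with monotone valuations claim sets $C_i$. In polynomial time and with $O(km)$ value queries, one can find pairwise disjoint sets $L_i\subseteq C_i$ and a (possibly empty) set $J$ of these agents, such that:
\begin{enumerate}
\item[(a)] for every $i\notin J$, the set $L_i$ is acceptable to $i$;
\item[(b)] for every $i\in J$, the set $L_i$ is meager for $i$;
\item[(c)] $\bigcup_{i\in J}L_i=\bigcup_{i\in J}C_i$.
\end{enumerate}
\end{lemma}

The lemma is in the spirit of Hall's theorem, with $J$ playing the role of a violating set. It assumes nothing about the number of agents who claim an item.

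Initially all agents are active and $C_i=A_i$. For $r=1,\dots,d$, round $r$ consists of three steps.

\begin{enumerate}
\item \textbf{Uncontested claims.} Every active agent $i$ with $d_i=r$ receives $B_i=C_i$ and becomes inactive. If no active agent remains, the procedure ends.
\item \textbf{Satisfied agents.} Apply the layer lemma to the active agents. Every active agent $i\notin J$ receives $B_i=L_i$ and becomes inactive.
\item \textbf{Giving up a layer.} Every agent $i\in J$ replaces $C_i$ by $C_i\setminus L_i$.
\end{enumerate}

An item given up in the third step remains available to the other agents who claim it.

\begin{lemma}\label{lem:invariant}
At the beginning of round $r$, the following hold.
\begin{enumerate}
\item[(i)] The bundles received so far are pairwise disjoint, and no active agent claims an item in them.
\item[(ii)] If $i$ is active, then each item of $C_i$ is claimed by at most $d_i-r+1$ active agents.
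\item[(iii)] If $i$ is active, then $A_i\setminus C_i$ is a union of $r-1$ sets that are meager for $i$.
\end{enumerate}
Property (i) also holds when the procedure ends.
\end{lemma}

\begin{proof}
All three properties hold for $r=1$. Assume that they hold at the beginning of round $r$.

An agent who leaves in the first step has $d_i=r$. By (ii), no other active agent claims any of her items, and so this step preserves (i). The sets received in the second step are pairwise disjoint. They are also disjoint from $\bigcup_{j\in J}L_j$, which by (c) contains every item claimed by an agent who stays active. Hence the second step preserves (i) as well. The third step only shrinks claims.

Now let $i\in J$, and let $e$ be an item that $i$ claims after the third step. By (c), $e\in L_j$ for some $j\in J$. Agent $j$ claimed $e$ at the beginning of the round and no longer does. Since no claim is ever added, the number of active agents who claim $e$ has dropped by at least one. This gives (ii) for round $r+1$. Finally, the only set removed from $C_i$ in this round is $L_i$, which is meager by (b). This gives (iii).
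\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Agent $i$ receives a bundle no later than round $d_i$, and the bundles are disjoint by (i). If she receives it in the second step of a round, it is acceptable by (a). Otherwise she receives $B_i=C_i$ at the beginning of round $d_i$, and by (iii) the set $A_i\setminus B_i$ is a union of $d_i-1$ meager sets. The layer lemma is applied at most $d-1$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:monotone} with
\[
\tau_i=\frac{v_i(A_i)-(d_i-1)\delta_i}{d_i}.
\]
If $B_i$ is acceptable, there is nothing to prove. In the other case, $A_i\setminus B_i$ is a union of $d_i-1$ meager sets. Each of them consists of a set of value below $\tau_i$ and at most one more item of $A_i$, so by subadditivity its value is at most $\tau_i+\delta_i$. Using subadditivity again,
\[
v_i(B_i)\ \ge\ v_i(A_i)-(d_i-1)(\tau_i+\delta_i)\ =\ \tau_i. \qedhere
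\]
\end{proof}

In particular, if no item is worth more than $\frac{v_i(A_i)}{2d-1}$ to agent $i$, then she keeps at least $\frac{v_i(A_i)}{2d-1}$. The theorem also extends to agents who are to keep different fractions of their bundles.

\begin{corollary}\label{cor:weighted}
Suppose that the valuations are monotone and subadditive, and that $b_1,\dots,b_n\in(0,1]$ satisfy $\sum_{i:\,e\in A_i}b_i\le1$ for every item $e$. In polynomial time and with value queries, one can find pairwise disjoint sets $B_i\subseteq A_i$ with $v_i(B_i)\ge\frac{b_i}{2}v_i(A_i)-\delta_i$ for every $i$. For each agent whose $b_i$ is a power of $\frac12$, moreover, $v_i(B_i)\ge b_iv_i(A_i)-(1-b_i)\delta_i$.
\end{corollary}

\begin{proof}
Round every $b_i$ down to a power of $\frac12$. It suffices to prove the second bound for the rounded numbers. Let $b=\min_ib_i$. If $b=1$, the bundles are already disjoint. Otherwise, call agent $i$ \textit{light} if $b_i=b$.

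For each item $e$, let $x$ be the number of light agents who hold it. Group them into $\lceil x/2\rceil$ groups of size at most two, and give each group a separate copy of $e$. The light agents now have a 2-multi-allocation of the copies. Apply Theorem~\ref{thm:main} to it, let each light agent keep the items whose copies she receives, and double her $b_i$.

The hypothesis is preserved. Indeed, let $w$ be the sum of $b_i$ over the agents who hold $e$ and are not light. Then $\frac{1-w}{2b}$ is an integer that is at least $\frac x2$, and so $w+2b\lceil x/2\rceil\le1$. Keeping $\delta_i$ at its original value, the quantity $v_i(A_i)+\delta_i$ drops by a factor of at most two whenever $b_i$ doubles. Repeating until $b=1$ gives $v_i(B_i)+\delta_i\ge b_i(v_i(A_i)+\delta_i)$, in terms of the initial bundles and the initial rounded numbers.
\end{proof}

\section{A Hall-type lemma for monotone valuations}\label{sec:layer}

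In this section we prove the layer lemma, and then show that Theorem~\ref{thm:main} is tight.

If unsatisfied agents could take items from each other freely, the process might cycle. We therefore give each agent a level, and let her take items only from agents at lower levels. An agent takes an item only while her set is unacceptable, and so she never ends up more than one item above her threshold as a result.

\subsection{Moving items between levels}

Each of the $k$ agents has a \textit{level} $h_i\in\{0,1,\dots,k\}$, initially $0$. We say that agent $i$ \textit{holds} the items in $L_i$. Initially, each claimed item is held by one of the agents who claim it, chosen arbitrarily. As long as some agent $i$ has $h_i<k$ and an unacceptable set $L_i$, we choose such an agent and perform one operation.
\begin{itemize}
\item \textbf{Take.} If some item $e\in C_i$ is held by an agent $j$ with $h_j<h_i$, move one such item from $L_j$ to $L_i$.
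\item \textbf{Rise.} If there is no such item, increase $h_i$ by one.
\end{itemize}
At all times, each claimed item is held by exactly one agent, and this agent claims it.

\begin{lemma}\label{lem:levels}
The process ends after at most $k^2+km$ operations. Throughout the process:
\begin{enumerate}
\item if $e\in C_i$ is held by $j$, then $h_j\ge h_i-1$;
\item if $h_i\ge1$, then $L_i$ is meager for $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the level of an item to be the level of the agent who holds it. The level of an item never decreases, and it increases whenever the item is taken. So each item is taken at most $k$ times. Each agent rises at most $k$ times.

The first property holds initially. Since levels of items never decrease, it can be violated only when $i$ rises. She rises only if all items of $C_i$ have level at least $h_i$. Afterwards they are at most one level below her, as required.

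For the second property, consider the operations that affect agent $i$. When she rises, her set is unacceptable, and hence meager. When she takes an item $e$, her new set becomes unacceptable if $e$ is deleted, and hence it is meager. When another agent takes an item from her, her set shrinks, and by monotonicity a subset of a meager set is meager.
\end{proof}

\subsection{Finding an empty level}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Run the process to its end. There are $k+1$ levels and only $k$ agents, and so some level $g\in\{0,\dots,k\}$ contains no agent. Let
\[
J=\{i \;|\; h_i>g\}.
\]

An agent $i\notin J$ has $h_i<g\le k$. As the process has ended, her set is acceptable. This proves (a).

An agent $i\in J$ has $h_i\ge1$, so her set is meager by Lemma~\ref{lem:levels}. This proves (b).

Let $i\in J$ and $e\in C_i$, and let $j$ be the agent who holds $e$. By Lemma~\ref{lem:levels}, $h_j\ge h_i-1\ge g$. Since level $g$ is empty, $h_j>g$, and therefore $j\in J$. Thus $\bigcup_{i\in J}C_i\subseteq\bigcup_{i\in J}L_i$. The reverse inclusion holds because $L_i\subseteq C_i$. This proves (c).

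We make one query per agent at the start, and two queries after each take operation, for a total of at most $k+2km$.
\end{proof}

\subsection{Tightness of the bound}\label{sec:tight}

Fix $d$ and an integer $q\ge0$. Let $d$ agents all claim the same set $A$ of $qd+d-1$ items, and let $v_i(S)=|S|$. In every allocation some agent receives at most $q$ items, and
\[
q=\frac{v_i(A)-(d-1)\delta_i}{d}.
\]
So the bound of Theorem~\ref{thm:main} is attained for every $q$. Letting $q$ grow shows that the factor $\frac1d$ cannot be improved, even if we allow the loss of any fixed number of items.

The next proposition shows that uniform contention resolution does not reach this factor. The valuation is a staircase version of the example that Feige and Huang~\cite{FH25} use to separate the median from the mean.

\begin{proposition}\label{prop:uniform}
For every $d\ge2$ and $\epsilon>0$ there are a set $A$ and a monotone subadditive valuation $v$, with $0<v(e)\le\epsilon\cdot v(A)$ for all $e\in A$, such that the following holds. If each item of $A$ is given independently to a uniformly random one of $d$ agents, then with probability at least $1-\epsilon$ some agent receives a set of value at most $\frac{v(A)}{d+1}$.
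\end{proposition}

\begin{proof}
Fix an integer $K\ge\frac1\epsilon$, let $h\ge K$ be an integer, and let $|A|=d(h+K)$. Define
\[
v(S)=\min_{j\in\{0,1,2,\dots\}}\bigl(jK+\max\{|S|-jh,\,0\}\bigr).
\]
This function is monotone, and $v(e)=1$ for each item. It is subadditive, because for $S\cup T$ we may use the sum of the minimizers for $S$ and for $T$.

For $S=A$ and $j\le d$, the expression equals $jK+(d-j)h+dK\ge2dK$. For $j\ge d+1$ it is at least $(d+1)K$. Hence $v(A)\ge(d+1)K$. On the other hand, every set of at most $h$ items has value at most $K$.

If all agents receive more than $h$ items, then the number of items that the first agent receives lies between $h$ and $h+dK$. This number is binomial with parameters $d(h+K)$ and $\frac1d$. With $d$ and $K$ fixed, the probability that it falls in this interval tends to zero as $h$ grows.
\end{proof}

\section{Computing maximin fair allocations}\label{sec:mms}

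In this section all valuations are monotone and subadditive. To apply Theorem~\ref{thm:main}, we need to compute a good multi-allocation.

\begin{lemma}\label{lem:two}
Given $z_i>0$ and an explicitly listed $z_i$-fractional partition $D_i$ for each agent $i$, one can find a 2-multi-allocation with $v_i(A_i)\ge\frac{z_i}{3}$ for every $i$, in expected polynomial time and with value queries.
\end{lemma}

The existence of such a multi-allocation is due to~\cite{NPS26,FF26}. It is the union of two allocations, given by Lemmas~\ref{lem:bids} and~\ref{lem:local}. Both constructions come from these papers, and the sampling in the first one follows~\cite{MNP26}. We include proofs for completeness, and in order to bound the running times.

\subsection{Two allocations}

Call a set $T$ \textit{large} for agent $i$ if $v_i(T)\ge\frac23z_i$.

\begin{lemma}\label{lem:bids}
Suppose that each agent $i$ has an integer $k_i\ge2$ and an explicitly listed distribution $D'_i$ over her large sets, under which each item appears with probability at most $\frac1{n(k_i-1)}$. In expected time polynomial in the input size and $\max_ik_i$, one can find an allocation in which the set $R$ of agents $i$ who receive less than $\frac{z_i}3$ satisfies $\sum_{i\in R}k_i\le n$.
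\end{lemma}

\begin{proof}
For each agent $i$ define an independent random tree, whose root has type $i$. A node of type $j$ carries a set drawn independently from $D'_j$. It has $k_j-1$ groups of children, and each group contains one child of every type other than $j$. A node is \textit{$e$-live} if the item $e$ belongs to its set and to the sets of all its ancestors. The bid $\beta_i(e)$ is the largest number of nodes on a downward path of $e$-live nodes in the tree of $i$.

Give a node of type $j$ the weight $k_j-1$. The expected $e$-live weight at the root is at most $\frac1n$. Given an $e$-live node of type $j$, each child contributes at most $\frac1n$ to the expected $e$-live weight, and so all its children together contribute at most $\frac{n-1}{n}(k_j-1)$. Summing over the depths, the expected total $e$-live weight is at most $1$. The bids are therefore almost surely finite. To compute them, we only generate the children of nodes that are live for some item. In expectation there are at most $nm$ such children in each tree.

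Give $e$ to $i$ if $\beta_i(e)>\max_{j\ne i}\beta_j(e)$, where an empty maximum is $0$. Fix $i$, and condition on the set $T$ at her root. Let $y^0$ be the itemwise maximum of the other agents' bids. For $1\le\ell\le k_i-1$, let $y^\ell$ be the itemwise maximum of the bids defined by the subtrees in the $\ell$-th group of children of her root. The vectors $y^0,\dots,y^{k_i-1}$ are independent and identically distributed, and $\beta_i(e)=1+\max_{\ell\ge1}y^\ell(e)$ for $e\in T$. Let
\[
G_\ell=\{e\in T \;|\; y^\ell(e)\le\max_{\ell'\ne\ell}y^{\ell'}(e)\}.
\]
Agent $i$ receives $G_0$. Any two of the sets $G_\ell$ cover $T$, and so at most one of them has value below $\frac12v_i(T)$. By symmetry, $\Pr[i\in R]\le\frac1{k_i}$.

Hence $\E[\sum_{i\in R}k_i]\le n$. The sum is an integer, so by Markov's inequality it is at most $n$ with probability at least $\frac1{n+1}$. We repeat until this happens.
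\end{proof}

\begin{lemma}\label{lem:local}
Let $R$ be a set of agents, with integers $k_i\ge2$ that satisfy $\sum_{i\in R}k_i\le n$. Suppose that each $i\in R$ has nonnegative item prices $p_i$ with $p_i(\M)\le nk_i$, such that $p_i(P)\ge1$ for every $P$ in the support of $D_i$. In polynomial time one can find, for all $i\in R$, bundles $P_i$ in the support of $D_i$ and pairwise disjoint sets $F_i\subseteq P_i$ with $p_i(P_i\setminus F_i)<1$.
\end{lemma}

\begin{proof}
Start with arbitrary bundles $P_i$ from the supports and with $F_i=\emptyset$. Consider
\[
\Phi=\sum_{i\in R}k_i\cdot\frac{1-p_i(P_i\setminus F_i)}{p_i(P_i)}.
\]
The term of agent $i$ lies in $[-k_i,k_i]$, and so $|\Phi|\le n$.

Suppose that $p_i(P_i\setminus F_i)\ge1$ for some $i$, so that her term is at most $0$. Draw $P$ from $D_i$, set $P_i=F_i=P$, and delete the items of $P$ from the other sets $F_j$. Since $\E[p_i(P)]\le k_i$, convexity shows that her new term $k_i/p_i(P)$ has expectation at least $1$. The term of another agent $j$ drops by $k_j\,p_j(F_j\cap P)/p_j(P_j)$, whose expectation is at most $\frac{k_j}{n}$. These expectations sum to at most $1-\frac2n$.

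Some $P$ in the support therefore increases $\Phi$ by at least $\frac2n$, and we find it by trying them all. There can be at most $n^2$ such updates.
\end{proof}

\subsection{Finding the prices with value queries}

The existence proofs choose $k_i$, $D'_i$ and $p_i$ by solving a linear program over all large sets, which requires finding a cheapest large set. We avoid solving this program. Instead, we run the two lemmas with tentative prices. If the outcome is bad for some agent, then the items that she lost form a cheap large set, which we use to correct her prices.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
For an agent $i$ and an integer $k\ge2$, let
\[
Q_i(k)=\{p\in\mathbb{R}^{\M}_{\ge0} \;|\; p(\M)\le nk,\ \text{and } p(T)\ge1 \text{ for every $T$ that is large for $i$}\}.
\]
We use the ellipsoid method in the following standard form~\cite{GLS88}. A run on $Q_i(k)$ repeatedly proposes a point and waits for a constraint that the point violates. If it keeps receiving such constraints, then after polynomially many steps it stops, and the constraints that it received are infeasible by themselves. (If $Q_i(k)$ is nonempty, it proposes a feasible point before that.)

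For each agent we maintain $k_i$ and $D'_i$ as required by Lemma~\ref{lem:bids}, together with a run of the ellipsoid method on $Q_i(k_i)$. Initially $k_i=2$ and $D'_i=D_i$. If the proposed point $p_i$ violates nonnegativity, the bound on $p_i(\M)$, or the constraint of a bundle in the support of $D_i$, we return that constraint immediately. Otherwise we pause the run.

When all runs are paused, we apply Lemma~\ref{lem:bids}, and then apply Lemma~\ref{lem:local} to the resulting set $R$ with the proposed prices. If $v_i(F_i)\ge\frac{z_i}3$ for all $i\in R$, we are done. The agents outside $R$ take their bundles from the first allocation, the agents in $R$ take the sets $F_i$, and no item is used more than twice. Otherwise, $v_i(F_i)<\frac{z_i}3$ for some $i\in R$. By subadditivity $P_i\setminus F_i$ is large for $i$, whereas its price is below $1$. We return this violated constraint to the run of agent $i$.

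Suppose that the run of agent $i$ stops, and let $\mathcal T$ be the family of large sets whose constraints it received. Then the minimum of $p(\M)$, subject to $p\ge0$ and $p(T)\ge1$ for all $T\in\mathcal T$, exceeds $nk_i$. Solving the dual of this explicit linear program gives nonnegative weights on $\mathcal T$ whose total exceeds $nk_i$, such that the sets containing any one item have weight at most $1$. After normalization, this is a distribution over large sets under which each item appears with probability at most $\frac1{nk_i}$. We make it the new $D'_i$, increase $k_i$ by one, and start a new run.

Large sets are nonempty, so the all-ones vector belongs to $Q_i(k)$ whenever $nk\ge m$. Hence $k_i\le m+2$ at all times, and there are polynomially many runs. Each run receives polynomially many constraints, and each unsuccessful application of the two lemmas supplies one. The expected running time is therefore polynomial.
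\end{proof}

\subsection{Removing valuable items}

We use a standard observation. Suppose that $n\ge2$, and that one agent leaves with one item $e$. Conditioning a $z$-fractional partition of another agent on the absence of $e$ gives a distribution under which each item appears with probability at most $\frac{1/n}{1-1/n}=\frac1{n-1}$. This is a $z$-fractional partition in the remaining instance. In particular, no remaining agent's anyprice share decreases.

\begin{proof}[Proof of Theorem~\ref{thm:mms}]
For the first part, agents with $z_i=0$ may be ignored. As long as some agent $i$ has an item with $v_i(e)\ge\frac{z_i}9$, let her leave with it, and update the fractional partitions as above. Apply Lemma~\ref{lem:two} to the remaining instance, and then Theorem~\ref{thm:main} with $d_i=2$. (If only one agent remains, she keeps her bundle.) Each remaining agent receives value at least
\[
\frac12\Bigl(\frac{z_i}3-\frac{z_i}9\Bigr)=\frac{z_i}9.
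\]

For the second part, let $V_i$ be the optimum of the following linear program.
\[
\begin{array}{lll}
\text{maximize} & \sum_T x_T\cdot v_i(T) & \\[4pt]
\text{subject to} & \sum_{T\ni e}x_T\le\frac1n & \textit{for every item $e$}\\[4pt]
& \sum_T x_T\le1,\qquad x_T\ge0 &
\end{array}
\]
Every fractional partition is feasible, and so $V_i\ge APS_i$. A demand query is a separation oracle for the dual program, so an optimal solution of polynomial support can be computed in polynomial time (see, for example,~\cite{NPS26}).

As long as some agent $i$ has an item with $v_i(e)\ge\frac{V_i}{19}$, let her leave with it, and recompute the values $V_j$ for the remaining instance. Anyprice shares do not decrease, so each $V_j$ is always at least the original $APS_j$. Agents with $V_i=0$ may be ignored. Afterwards, $v_i(e)<\frac{V_i}{19}$ for all remaining agents and items.

Fix a remaining agent $i$ and her optimal solution $x$, and let $z_i=\frac9{19}V_i$. Scan each set $T$ in the support of $x$ item by item, closing the current piece as soon as its value reaches $z_i$. This produces some number $c_T$ of disjoint pieces, each of value between $\frac9{19}V_i$ and $\frac{10}{19}V_i$, and a remainder of value less than $\frac9{19}V_i$. By subadditivity,
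\[
V_i=\sum_Tx_T\,v_i(T)\le\frac{10}{19}V_i\sum_Tx_Tc_T+\frac9{19}V_i,
\]
and so $\sum_Tx_Tc_T\ge1$. Give each piece of $T$ the weight $x_T$. The total weight is at least $1$, and the pieces containing any one item have weight at most $\frac1n$. Normalizing the weights thus yields a $z_i$-fractional partition. By the first part, we can give every remaining agent value at least $\frac{z_i}9=\frac{V_i}{19}$.
\end{proof}

\section{Discussion}

We have determined the worst case loss in converting a $d$-multi-allocation into an allocation, for every $d$. It is the same for subadditive valuations as for additive ones, and it can be attained in polynomial time. Once the thresholds are set, the procedure needs little information: it only asks an agent whether the set that she currently holds is acceptable.

Theorem~\ref{thm:mms} improves the ratio that can be computed efficiently. It does not improve the ratio of $\frac18$ that is known to exist~\cite{FF26}, and it leaves open whether $\frac12$-MMS allocations always exist. Since Theorem~\ref{thm:main} is tight, further progress along these lines requires either better multi-allocations, or a conversion that uses more of their structure than the multiplicities and the largest item values.

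We also do not know whether the rounding in Corollary~\ref{cor:weighted} can be avoided for unit fractions. Suppose that $t_1,\dots,t_n$ are positive integers, and that $\sum_{i:\,e\in A_i}\frac1{t_i}\le1$ for every item $e$. Can every agent keep $\frac1{t_i}v_i(A_i)$, up to the value of one item? Our procedure does not control which of the agents who claim an item gives it up in a round. This is immaterial when their fractions are equal, but it matters when they differ.

\begin{thebibliography}{99}

\bibitem{BEF24}
M. Babaioff, T. Ezra, and U. Feige.
Fair-share allocations for agents with arbitrary entitlements.
\textit{Mathematics of Operations Research}, 49(4):2180--2211, 2024.

\bibitem{Bud11}
E. Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\textit{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{DF25}
M. Dupr\'e la Tour and K. Fujii.
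Discrepancy and fair division for non-additive valuations.
Preprint, 2025.

\bibitem{Fei09}
U. Feige.
On maximizing welfare when utility functions are subadditive.
\textit{SIAM Journal on Computing}, 39(1):122--142, 2009.

\bibitem{Fei25}
U. Feige.
From multi-allocations to allocations, with subadditive valuations.
arXiv:2506.21493, 2025.

\bibitem{FF26}
U. Feige and A. Fine.
Constant-MMS allocations with subadditive valuations.
arXiv:2612.31277, 2026.

\bibitem{FH25}
U. Feige and S. Huang.
Concentration and maximin fair allocations for subadditive valuations.
arXiv:2502.13541, 2025.

\bibitem{GHS22}
M. Ghodsi, M. Hajiaghayi, M. Seddighin, S. Seddighin, and H. Yami.
Fair allocation of indivisible goods: Beyond additive valuations.
\textit{Artificial Intelligence}, 303:103633, 2022.

\bibitem{GT88}
A. V. Goldberg and R. E. Tarjan.
A new approach to the maximum-flow problem.
\textit{Journal of the ACM}, 35(4):921--940, 1988.

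\bibitem{GLS88}
M. Gr\"otschel, L. Lov\'asz, and A. Schrijver.
\textit{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{HMMS25}
A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong.
Discrepancy beyond additive functions with applications to fair division.
Preprint, 2025.

\bibitem{LST90}
J. K. Lenstra, D. B. Shmoys, and \'E. Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\textit{Mathematical Programming}, 46:259--271, 1990.

\bibitem{LS26}
B. Li and A. Sun.
Toward constant-factor maximin share guarantees for subadditive valuations.
arXiv:2611.05073, 2026.

\bibitem{LMMS04}
R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi.
On approximately fair allocations of indivisible goods.
In \textit{ACM Conference on Electronic Commerce}, pages 125--131, 2004.

\bibitem{MNP26}
C. MacRury, R. Neogi, K. Pashkovich, S. Singla, S. M. Sundaram, and C. Swamy.
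Efficient algorithms for online subadditive combinatorial allocations.
arXiv:2610.09050, 2026.

\bibitem{NPS26}
R. Neogi, K. Pashkovich, and C. Swamy.
Constant-factor maximin share allocations over subadditive valuations.
arXiv:2612.35816, 2026.

\bibitem{SS24}
M. Seddighin and S. Seddighin.
Improved maximin guarantees for subadditive and fractionally subadditive fair allocation problem.
\textit{Artificial Intelligence}, 327:104049, 2024.

\bibitem{SS25}
M. Seddighin and S. Seddighin.
Beating the logarithmic barrier for the subadditive maximin share problem.
In \textit{ACM Conference on Economics and Computation}, pages 764--782, 2025.

\end{thebibliography}

\end{document}
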